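\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Yule's ``nonsense correlation'' without rotation invariance: exact density and sharp tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A century ago, Yule noticed that the empirical correlation of two unrelated random walks does not settle near zero. For a planar process $X=(X_1,X_2)$ on $[0,1]$, with time averages $\bar X_1,\bar X_2$, his statistic is
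\[
\rho=\frac{\int_0^1(X_1-\bar X_1)(X_2-\bar X_2)\,dt}{\sqrt{\int_0^1(X_1-\bar X_1)^2dt}\,\sqrt{\int_0^1(X_2-\bar X_2)^2dt}} .
\]
Ernst, Rogers and Zhou showed how to compute the moments of $\rho$ when $X$ solves a linear stochastic differential equation, and used them to approximate its density. Pillai recently found the exact density for processes that are rotation invariant up to a linear map, and its decay at $\pm1$ for independent Wiener processes. We remove the symmetry from both results. We give an exact formula for the density $f$ of $\rho$ for every nondegenerate Gaussian pair. For linear diffusions with $C^1$ coefficients we find the exponential rate of the tails. Under a spectral gap condition, which always holds for constant coefficients, we also find an asymptotic equivalent of $f$. When the rate comes from a unique nondegenerate minimum, it reads
\[
f(r)\sim Kq^4\cosh(\Lambda_*\sqrt q)\,e^{-\kappa_*q},\qquad q=\sqrt{\frac{1+r}{1-r}},\quad r\uparrow1,
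\]
with all constants identified. The hyperbolic cosine is produced by the mean of the process. We work out the cases of correlated Brownian motions with drift and of coupled Ornstein--Uhlenbeck processes.
\end{abstract}

\section{Introduction}

Two time series show an empirical correlation of $0.95$. How unusual is that? For independent normal observations the answer is classical. Yule \cite{yule} showed in 1926 that it is badly wrong for random walks, and Phillips \cite{phil} later identified the limit law as that of the empirical correlation $\rho$ of two Wiener processes. The two series met in practice usually differ in trend, volatility or speed of mean reversion, and one may drive the other. For such a pair one would like to answer two questions:
\begin{enumerate}
\item[(i)] What is the density of $\rho$?
\item[(ii)] How does that density decay at $\pm1$?
\end{enumerate}

The authors of \cite{esw} found the variance of $\rho$ for independent Wiener processes. Finite Gaussian walks are treated in \cite{ehv}, and Ornstein--Uhlenbeck processes over a long horizon in \cite{dev}. Our starting point is \cite{erz}, whose authors expressed the moments of $\rho$ through Riccati equations whenever $X$ solves
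\begin{equation}\label{sde}
dX=\sigma\,dW+(BX+\delta)\,dt,\qquad X(0)=0,\quad 0\le t\le 1.
\end{equation}
Here $W$ is a planar Brownian motion, and $\sigma,B,\delta$ are bounded measurable functions of time.\footnote{Any other horizon or deterministic starting point reduces to this one by rescaling time and changing $\delta$.} They evaluated the moments in four examples, up to order 16 in the Wiener case, and matched polynomials to them. They left open how fast these polynomials converge.

The closest work is that of Pillai \cite{pillai}. He answers (i) for two independent centred Gaussian processes with a common covariance, and for correlated Wiener processes by a linear change of variables. For independent Wiener processes he answers (ii):
\begin{equation}\label{pillai}
f(1-\epsilon)\sim\sqrt\pi\,\epsilon^{-2}e^{-\pi/\sqrt{2\epsilon}},\qquad\epsilon\downarrow0 .
\end{equation}
His method, like all four examples of \cite{erz}, rests on invariance of the law of $X$, or of a linear image of $X$, under rotations. A nonzero drift destroys this invariance, and so do unequal rates of mean reversion. To our knowledge, neither question has been answered without it. This paper treats both.

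We now fix notation. Put $\tilde x=x-\bar x$, where $\bar x=\int_0^1x\,dt$. Let $\cH$ be $L^2[0,1]$ modulo constants, with inner product $\ip xy=\int_0^1\tilde x\tilde y\,dt$ and norm $\|\cdot\|$. The usual $L^2$ norm is written $|\cdot|_2$. Set $\Sigma=\sigma\sigma^\top$ and
\[
Y_{ij}=\ip{X_i}{X_j},\qquad \rho=\frac{Y_{12}}{\sqrt{Y_{11}Y_{22}}},\qquad \phi(S)=E\exp\{-\tfrac12\tr(SY)\},
\]
where $S$ is a symmetric $2\times 2$ matrix. We state results for positive values of $\rho$. Negative values are reached by changing the sign of $X_2$.

Several of our tools come from earlier work. Pillai passes from one ratio of quadratic forms to $\rho$ by an Abel transform. We use the same kind of kernel, but integrate over a family of ratios, which turns the inversion into a pathwise identity. The density of each ratio is given by the formula of Cram\'er and Geary \cite{geary}. We compute $\phi$ by the It\^o method of \cite{rs,erz}. The tail analysis combines Zolotarev's argument for large Gaussian norms \cite{zol} (see also \cite{linde}) with the approach to small $L^2$ norms through boundary value problems (see \cite{nn}). The additional difficulty is that one component of $X$ must be large while another, dependent on it, is small.

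Our contributions are as follows.
\begin{enumerate}
\item We give the distribution function and density of $\rho$ for every nondegenerate Gaussian pair (Theorem \ref{thm:law}). This covers \eqref{sde} whenever $\sigma$ is invertible. The density is smooth, so the polynomials of \cite{erz} converge to it faster than any power of their degree.
\item For \eqref{sde} with $C^1$ coefficients and invertible $\sigma$, we find the exponential rate of the tail and, under a spectral gap condition, an asymptotic equivalent of the density (Theorem \ref{thm:tail}). The condition is automatic if $B=0$, or if $\sigma$ and $B$ are constant. Formula \eqref{pillai} is the case $\sigma=I$, $B=0$, $\delta=0$.
\item We deduce the asymptotics of high moments (Corollary \ref{cor}). We also show that a trend leaves the exponential rate unchanged but can multiply the density by an unbounded factor.
\end{enumerate}

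\section{Computing the density of $\rho$}

Call a continuous Gaussian process $X$, with any mean, \emph{nondegenerate} if its covariance operator on $\cH^2$ is injective. Equivalently, its Cameron--Martin space is dense in $\cH^2$. This holds for \eqref{sde} when every $\sigma(t)$ is invertible. For $0<\theta<\pi/2$ define
\[
\beta_\theta=\frac{2Y_{12}}{Y_{11}\tan\theta+Y_{22}\cot\theta},\qquad
S_{s,\theta}=\begin{pmatrix}s\tan\theta&-1\\-1&s\cot\theta\end{pmatrix}.
\]

\begin{theorem}\label{thm:law}
Let $X$ be a nondegenerate Gaussian process. Then $\rho$ has a density $f\in C^\infty(\R)$, and for $0<r<1$,
\begin{align}
P(\rho>r)&=\frac{2r}{\pi}\int_0^{\pi/2}\!\!\int_r^1\frac{h_\theta(s)}{\sqrt{s^2-r^2}}\,ds\,\frac{d\theta}{\sin2\theta},\label{cdf}\\
f(r)&=-\frac{2}{\pi}\int_0^{\pi/2}\!\!\int_r^1\frac{(s\,h_\theta(s))'}{\sqrt{s^2-r^2}}\,ds\,\frac{d\theta}{\sin2\theta},\label{pdf}
\end{align}
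where $h_\theta$, the density of $\beta_\theta$, is
\begin{equation}\label{geary}
h_\theta(s)=-\frac1\pi\int_0^\infty\im\frac{\partial}{\partial s}\phi(iuS_{s,\theta})\,\frac{du}{u}.
\end{equation}
\end{theorem}

\begin{proof}
(i) We first show that $(Y_{11},Y_{12},Y_{22})$ has a Schwartz density. Let $K$ be the covariance of $X$ on $\cH^2$, where matrices act pointwise. Fix $\varepsilon>0$ with $\varepsilon\|K\|\le\frac12$. Let $S_0$ be real and symmetric, with operator norm $|S_0|\le\varepsilon$. Tilting by $\exp\{-\frac12\tr(S_0Y)\}$ gives a Gaussian law with covariance
\[
K_0=K^{1/2}(I+K^{1/2}S_0K^{1/2})^{-1}K^{1/2},
\]
which is injective and norm continuous in $S_0$. For real symmetric $S$, diagonalising the quadratic form gives, whatever the mean,
\[
|\phi(S_0+iS)|\le\phi(S_0)\prod_j(1+s_j^2)^{-1/4},
\]
where $s_1\ge s_2\ge\cdots$ are the singular values of $K_0^{1/2}SK_0^{1/2}$.

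If $S\ne0$, this operator has infinite rank, because $K_0^{1/2}$ is injective with dense range. Each $s_j$ is therefore positive and continuous on the compact set $\{|S_0|\le\varepsilon,\ |S|=1\}$. Hence $|\phi(S_0+iS)|\le C_j(1+|S|)^{-j/2}$ for every $j$. Since $\phi$ is holomorphic where $|S_0|<\varepsilon$, Cauchy's estimates give the same decay for all derivatives of $S\mapsto\phi(iS)$. So $Y$ has a Schwartz density $p_Y$, which vanishes off the positive definite cone.

(ii) Write $(Y_{11},Y_{12},Y_{22})=R\,(e^{-\tau},\rho,e^{\tau})$ with $R>0$. The joint density of $(\rho,\tau)$ is
\[
p(r,z)=\int_0^\infty2R^2\,p_Y(Re^{-z},Rr,Re^{z})\,dR .
\]
It is smooth in $r\in\R$, vanishes for $|r|\ge1$, and satisfies $|\partial_r^jp|\le C_je^{-3|z|}$. Thus $f=\int p\,dz$ is smooth.

Put $e^t=\tan\theta$, so that $dt=2\,d\theta/\sin2\theta$ and $\beta_\theta=\rho/\cosh(t-\tau)$. Then
\[
h_\theta(s)=\int_\R p(s\cosh v,t-v)\cosh v\,dv .
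\]
For $s\ge s_0>0$ only the range $\cosh v\le1/s_0$ contributes. Therefore
\begin{equation}\label{dom}
|h_\theta(s)|+|h_\theta'(s)|\le C(s_0)\,e^{-3|t|},\qquad s\ge s_0 .
\end{equation}

Let $D=\frac12(Y_{11}\tan\theta+Y_{22}\cot\theta)$. The density of $\beta_\theta=Y_{12}/D$ at $s$ is the density at $0$ of the measure $E[D;\,Y_{12}-sD\in\cdot\,]$. This measure has the integrable Fourier transform
\[
E[De^{iu(Y_{12}-sD)}]=\frac iu\,\frac{\partial}{\partial s}\phi(iuS_{s,\theta}).
\]
Fourier inversion gives \eqref{geary}.

(iii) If $\rho\le r$, then $\beta_\theta\le r$ for all $\theta$. If $\rho>r$, the substitution $y=r\sinh(t-\tau)$ gives
\[
\int_{\{\beta_\theta>r\}}\frac{r\,dt}{\sqrt{\beta_\theta^2-r^2}}=\int_{y^2<\rho^2-r^2}\frac{dy}{\sqrt{\rho^2-r^2-y^2}}=\pi .
\]
So the integral on the left always equals $\pi\mathbf 1_{\{\rho>r\}}$. Taking expectations and using Tonelli's theorem proves \eqref{cdf}. With $s=r\cosh v$, that formula reads
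\[
P(\rho>r)=\frac1\pi\int_\R\int_0^\infty r\,h_\theta(r\cosh v)\,dv\,dt .
\]
The range of $v$ is bounded, locally uniformly in $r$. By \eqref{dom} we may differentiate under the integral, which gives \eqref{pdf}.
\end{proof}

Theorem \ref{thm:law} needs $\phi$ at imaginary indefinite matrices, whereas \cite{erz} treats positive definite ones. The next result shows that the Riccati equations still apply. The process $\hat X=(X,\int_0^\cdot X\,dt)$ is a linear diffusion in $\R^4$ with coefficients
\[
\hat\Sigma=\diag(\Sigma,0),\qquad \hat B=\begin{pmatrix}B&0\\I&0\end{pmatrix},\qquad\hat\delta=(\delta,0).
\]

\begin{proposition}\label{prop}
Let $X$ solve \eqref{sde}, let $S$ be symmetric and purely imaginary, and put $\hat S=\diag(S,0)$. The system
\begin{align*}
\dot{\mathsf V}&=\mathsf V\hat\Sigma\mathsf V-\mathsf V\hat B-\hat B^\top\mathsf V-\hat S,&\mathsf V(1)&=\diag(0,-S),\\
\dot{\mathsf b}&=(\mathsf V\hat\Sigma-\hat B^\top)\mathsf b-\mathsf V\hat\delta,&\mathsf b(1)&=0,\\
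2\dot{\mathsf c}&=\mathsf b^\top\hat\Sigma\mathsf b-\tr(\mathsf V\hat\Sigma)-2\hat\delta^\top\mathsf b,&\mathsf c(1)&=0
\end{align*}
has a solution on all of $[0,1]$, and $\phi(S)=e^{-\mathsf c(0)}$.
\end{proposition}

\begin{proof}
Solve the linear system $\dot{\mathsf R}=\hat B\mathsf R-\hat\Sigma\mathsf P$, $\dot{\mathsf P}=-\hat S\mathsf R-\hat B^\top\mathsf P$, with $\mathsf R(1)=I$ and $\mathsf P(1)=\diag(0,-S)$. For $\xi\in\mathbb C^4$ put $x=\mathsf R\xi$ and $p=\mathsf P\xi$. Since $S$ is imaginary, differentiation shows that
\[
\re\,x(t)^*p(t)=\int_t^1p^*\hat\Sigma p\,du .
\]
If $x(t)=0$, then $\hat\Sigma p=0$ almost everywhere on $[t,1]$. So $\dot x=\hat Bx$ there, and $\xi=0$. Thus $\mathsf R$ is invertible, and $\mathsf V=\mathsf P\mathsf R^{-1}$ solves the first equation. It is symmetric by uniqueness, and the display shows that $\re\mathsf V\ge0$. The other two equations are then linear.

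By It\^o's formula,
\[
\exp\Big\{-\tfrac12\int_0^t\hat X^\top\hat S\hat X\,du-\tfrac12\hat X_t^\top\mathsf V_t\hat X_t-\mathsf b_t^\top\hat X_t-\mathsf c_t\Big\}
\]
is a local martingale. Its modulus is at most $C\exp(C\sup|\hat X|)$, which is integrable, so it is a martingale. Its value at $t=1$ is $\exp\{-\frac12\tr(SY)\}$.
\end{proof}

\begin{remark}
The moment-matched polynomial $\hat f_k$ of \cite{erz} is the partial sum of degree $k$ of the Legendre series of $f$. As $f$ is smooth on $[-1,1]$, repeated integration by parts against Legendre's operator shows that the coefficients decay faster than any power. Hence $\sup_{[-1,1]}|f-\hat f_k|=O(k^{-j})$ for every $j$ and every nondegenerate Gaussian $X$.
\end{remark}

\section{Quadratic functionals of nearly collinear paths}\label{sec:lem}

From now on $X$ solves \eqref{sde}, the functions $\sigma,B,\delta$ are $C^1$ on $[0,1]$, and every $\sigma(t)$ is invertible. The correlation is close to $1$ when the path lies close to a line of positive slope. For $0\le\theta\le\pi/2$ we therefore put
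\[
n=(\cos\theta,\sin\theta),\quad n^\perp=(-\sin\theta,\cos\theta),\quad U=n\cdot X,\quad V=n^\perp\!\cdot X,
\]
\[
\alpha(t)=|\sigma(t)^\top n^\perp|,\qquad\ell=\int_0^1\alpha\,dt .
\]
We usually suppress the dependence on $\theta$. In this section and the next, the positive constants $c,C$ do not depend on $\theta$.

Let $H^1_*$ be the space of $g\in H^1[0,1]$ with $g(0)=0$. Define
\[
\cB(x,y)=\int_0^1(\dot x-Bx)\cdot\Sigma^{-1}(\dot y-By)\,dt,\qquad\cE(g_1,g_2)=\cB(g_1n,g_2n).
\]
By Gronwall's inequality, $c|\dot g|_2^2\le\cE(g,g)\le C|\dot g|_2^2$ on $H^1_*$. So $\cH$ has an orthonormal basis $e_1,e_2,\ldots\in H_*^1$ with
\begin{equation}\label{eig}
\cE(e_j,g)=\mu_j^2\ip{e_j}{g}\quad(g\in H^1_*),\qquad0<\mu_1\le\mu_2\le\cdots.
\end{equation}
By the min--max principle, $\mu_j$ is continuous in $\theta$ and $cj\le\mu_j\le Cj$. Write $\mu=\mu_1$ and $e=e_1$.

Let $m$ be the minimiser over $g\in H_*^1$ of $\int_0^1|\sigma^{-1}(\dot gn-gBn-\delta)|^2dt$. Finally, put $\mathsf p=\Sigma^{-1}(\dot en-eBn)$ and
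\begin{equation}\label{ddef}
\begin{gathered}
d_0=\mu^{-2}\Big(n^\perp\!\cdot\mathsf p(0)-\int_0^1\mathsf p\cdot Bn^\perp dt\Big),\qquad d_1=-\mu^{-2}\,n^\perp\!\cdot\mathsf p(1),\\
d^2=\alpha(0)d_0^2+\alpha(1)d_1^2 .
\end{gathered}
\end{equation}
The differential equation expressed by \eqref{eig} shows that $e$ is bounded in $C^2$, and hence $\mathsf p$ in $C^1$, uniformly in $\theta$.

Let $P_0$ be the law of the integral of $\alpha$ against a scalar Brownian motion. For a continuous path $v$ with $v(0)=0$, put $N=N(v)=|v|_2+|v(1)|$. The first lemma describes how $U$ depends on $V$.

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item[(a)] The law of $V$ has density $Je^{\omega(v)}$ with respect to $P_0$, where $|\omega|\le C(N+N^2)$. The constant $J$, given in \eqref{Jdef} below, is positive and continuous in $\theta$.
\item[(b)] We have $U=G+m+LV$. Here $G$ is independent of $V$ and centred Gaussian with Cameron--Martin form $\cE$, and $L$ is linear with $\|Lv\|\le CN(v)$.
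\item[(c)] There is $\chi\in\cH$ with $\|\chi\|\le C$ such that $\ip{Lv}{e}=\ip v\chi+d_0\tilde v(0)+d_1\tilde v(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $k=n\cdot\Sigma n^\perp/\alpha^2$, $\gamma=\sqrt{\det\Sigma}/\alpha$ and $Z=U-kV$. Then $X=Zn+V(kn+n^\perp)$, and for independent Brownian motions $W',W''$,
\begin{align*}
dZ&=\gamma\,dW'+a\,dt,& a&=a_0+a_1Z+a_2V,\\
dV&=\alpha\,dW''+b\,dt,& b&=b_0+b_1Z+b_2V .
\end{align*}
The deterministic functions $a_i$ are continuous. The functions $b_0=n^\perp\!\cdot\delta$, $b_1=n^\perp\!\cdot Bn$ and $b_2=n^\perp\!\cdot B(kn+n^\perp)$ are $C^1$.

Let $P^0$ be the law of the same system without drift, under which $Z$ and $V$ are independent. Girsanov's theorem applies to drifts of linear growth \cite[Corollary 3.5.16]{ks}. The logarithm of the density of $(Z,V)$ with respect to $P^0$ is thus
\begin{equation}\label{girs}
\int\frac a{\gamma^{2}}\,dZ+\int\frac b{\alpha^{2}}\,dV-\frac12\int\Big(\frac{a^2}{\gamma^2}+\frac{b^2}{\alpha^2}\Big)dt .
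\end{equation}
Integrate the $dV$ integral by parts, using $V\,dV=\frac12d(V^2)-\frac12\alpha^2dt$ and the fact that $Z,V$ have zero covariation. In the terms bilinear in $Z$ and $V$, write $Z_t=\int_0^tdZ$. Given $V=v$, expression \eqref{girs} becomes $F(Z)+\int\psi_v\,dZ+\omega_0(v)$, where
\[
F(Z)=\int\frac{a_0+a_1Z}{\gamma^2}\,dZ-\frac12\int\Big(\frac{(a_0+a_1Z)^2}{\gamma^2}+\frac{(b_0+b_1Z)^2}{\alpha^2}+b_2\Big)dt .
\]
The path $v$ now enters only through $v(1)$ and through integrands with bounded coefficients. Hence $\psi_v$ is linear in $v$, $|\psi_v|_2\le CN$, and $|\omega_0|\le C(N+N^2)$.

(ii) Let $Z^\circ$ solve $dZ^\circ=\gamma\,dW'+(a_0+a_1Z^\circ)dt$ with $Z^\circ_0=0$. By Girsanov's theorem again,
\begin{equation}\label{Jdef}
J:=E^0e^{F(Z)}=E\exp\Big\{-\frac12\int_0^1\Big(\frac{(b_0+b_1Z^\circ)^2}{\alpha^2}+b_2\Big)dt\Big\}.
\end{equation}
This is positive, and continuous in $\theta$ by bounded convergence. Under $J^{-1}e^FP^0$ the law of $Z$ is a quadratic tilt of the law of $Z^\circ$. It is therefore Gaussian, with action
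\[
\int\Big(\frac{(\dot g-a_0-a_1g)^2}{\gamma^2}+\frac{(b_0+b_1g)^2}{\alpha^2}\Big)dt=\int|\sigma^{-1}(\dot gn-gBn-\delta)|^2dt .
\]
In other words, it is the law of $m+G$.

Tilting further by $\exp\int\psi_v\,dZ$ translates this law by the element $z_v\in H_*^1$ that satisfies $\cE(z_v,g)=\int\psi_v\dot g\,dt$ for all $g\in H^1_*$. The normalising factor is $\exp\{\int\psi_v\dot m\,dt+\frac12\cE(z_v,z_v)\}$. Since $|\dot z_v|_2\le CN$, this proves (a) and (b), with $Lv=kv+z_v$.

(iii) For $v,g\in H_*^1$, the bilinear terms of \eqref{girs} give
\[
\int\psi_v\dot g\,dt=\int\Big(\frac{a_2v(\dot g-a_1g)}{\gamma^2}+\frac{b_1g(\dot v-b_2v)}{\alpha^2}\Big)dt=-\cB\big(v(kn+n^\perp),gn\big).
\]
So $\cE(Lv,g)=-\cB(vn^\perp,gn)$. Taking $g=e$ and using \eqref{eig},
\[
\mu^2\ip{Lv}e=-\int_0^1(\dot vn^\perp-vBn^\perp)\cdot\mathsf p\,dt .
\]
Substitute $v=\tilde v-\tilde v(0)$ and integrate by parts. This gives (c), with $\chi=\mu^{-2}(n^\perp\!\cdot\dot{\mathsf p}+\mathsf p\cdot Bn^\perp)$. Both sides of (c) are continuous for the norm $N$, so the identity extends to all continuous $v$ with $v(0)=0$.
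\end{proof}

We next force $V$ to be small. For $w>0$ let
\[
\Delta(w)=E_0e^{-w^2\|V\|^2/2},\qquad dP_w=\Delta(w)^{-1}e^{-w^2\|V\|^2/2}\,dP_0,
\]
and put $\nu=w\ell/2$, $R=w^2\|V\|^2$ and $\xi=(R-\nu)/\sqrt\nu$.

\begin{lemma}\label{lem:small}
The following hold as $w\to\infty$, uniformly in $\theta$.
\begin{enumerate}
\item[(a)] $\Delta(w)\sim\sqrt{2w}\,(\alpha(0)\alpha(1))^{1/4}e^{-\nu}$.
\item[(b)] Let $\zeta=\ip V\chi+d_0\tilde V(0)+d_1\tilde V(1)$, where $\chi$ ranges over a bounded subset of $\cH$. For real $u,u'$,
\[
E_w\exp(u\xi+u'\sqrt w\,\zeta)=\exp(\tfrac12u^2+\tfrac12u'^2d^2)+o(1).
\]
\item[(c)] $E_we^{uw\|V\|^2}=O(1)$ for each real $u$, and $E_we^{cwN^2}=O(1)$ for some $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Under $P_0$, the Cameron--Martin form of $\tilde V$ is $\int\dot v^2\alpha^{-2}dt$ on functions of mean zero. So $\Delta(w)^{-2}=\prod_j(1+w^2/l_j)$, where the $l_j$ are the nonzero eigenvalues of the Neumann operator $\mathcal Nv=-(\alpha^{-2}v')'$. Let
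\[
\dot y=w\alpha^2z,\qquad\dot z=wy,\qquad y(0)=1,\quad z(0)=0 .
\]
Then $z(1)/w$ is an entire function of $w^2$ of order at most $\frac12$, equal to $1$ at $0$. By Sturm--Liouville theory its zeros are the $-l_j$, and they are simple. Hadamard's theorem gives $\Delta(w)^{-2}=z(1)/w$.

The functions $\eta_\pm=\alpha(0)^{1/2}e^{-w\int_0^t\alpha}(\alpha^{-1/2}y\pm\alpha^{1/2}z)$ start at $1$ and satisfy
\[
\dot\eta_+=-\frac{\dot\alpha}{2\alpha}\eta_-,\qquad\dot\eta_-=-2w\alpha\eta_--\frac{\dot\alpha}{2\alpha}\eta_+ .
\]
Gronwall's inequality bounds $\eta_+^2+\eta_-^2$. Hence $|\eta_-|\le e^{-cwt}+C/w$, and then $\eta_+=1+O(1/w)$. It follows that
\[
z(1)\sim\frac{e^{w\ell}}{2\sqrt{\alpha(0)\alpha(1)}},\qquad\frac{y(1)}{z(1)}\to\alpha(1).
\]
This proves (a).

(ii) Under $P_w$, the process $\tilde V$ is centred Gaussian with covariance $\mathcal G(s,t)-w^{-2}$, where $\mathcal G$ is the Green function of $\mathcal N+w^2$. In particular $\Var_w\ip V\chi\le\|\chi\|^2/w^2$. Since $\mathcal G(t,1)=y(t)/(wz(1))$, we have $w\mathcal G(1,1)\to\alpha(1)$ and $w\mathcal G(0,1)\to0$. Reflecting the interval gives $w\mathcal G(0,0)\to\alpha(0)$. Therefore $w\Var_w\zeta=d^2+o(1)$.

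With $w'=w(1-2u/\sqrt\nu)^{1/2}$, the expectation in (b) equals
\[
e^{-u\sqrt\nu}\,\frac{\Delta(w')}{\Delta(w)}\exp\big(\tfrac12u'^2w\Var_{w'}\zeta\big).
\]
As $(w-w')\ell/2=u\sqrt\nu+u^2/2+o(1)$, part (b) follows from (a).

(iii) The first claim in (c) follows from (b), because $w\|V\|^2=\frac\ell2(1+\xi/\sqrt\nu)$. For the second, note that $N\le\|V\|+2|\tilde V(0)|+|\tilde V(1)|$. The variables $\sqrt w\,\tilde V(0)$ and $\sqrt w\,\tilde V(1)$ are centred normal with bounded variances, so H\"older's inequality applies.
\end{proof}

It remains to make $U$ large. For $M\in\cH$, let $M_j=\ip M{e_j}$, and let $p_M$ be the density of $\|G+M\|^2$. When $\mu_1<\mu_2$, define
\begin{align*}
\Gamma_M(y)&=\frac{\mu}{\sqrt{2\pi y}}\,e^{-\mu^2y/2}\cosh(\mu^2M_1\sqrt y),\\
\Pi(M)&=e^{-\mu^2M_1^2/2}\prod_{j\ge2}\Big(1-\frac{\mu^2}{\mu_j^2}\Big)^{-1/2}\exp\Big\{\frac{\mu^2M_j^2}{2(1-\mu^2/\mu_j^2)}\Big\}.
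\end{align*}

\begin{lemma}\label{lem:large}
Let $i\in\{0,1\}$.
\begin{enumerate}
\item[(a)] We have $p_M\in C^1(\R)$ and $|p_M^{(i)}|\le C$. For each $\varepsilon\in(0,1)$,
\[
|p_M^{(i)}(y)|\le C_\varepsilon\exp\{C_\varepsilon\|M\|^2-(1-\varepsilon)\mu^2y/2\}.
\]
\item[(b)] Let $\theta$ range over a compact set on which $\mu_1<\mu_2$. Then $|p_M^{(i)}|\le Ce^{C\|M\|^2}\Gamma_M$ on $(0,\infty)$. As $y\to\infty$,
\[
p_M^{(i)}(y)/\Gamma_M(y)\to(-\mu^2/2)^i\,\Pi(M),
\]
uniformly in $\theta$ and in $M$ in bounded sets.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinates $\ip G{e_j}$ are independent with variances $\mu_j^{-2}$. So for $\re z<\mu^2$,
\[
Ee^{z\|G+M\|^2/2}=\prod_{j\ge1}(1-z/\mu_j^2)^{-1/2}\exp\Big\{\frac{zM_j^2}{2(1-z/\mu_j^2)}\Big\}.
\]
On a line $\re z=z_0\in[0,\mu^2)$ we have $\re\frac{z}{1-z/\mu_j^2}\le\frac{z_0}{1-z_0/\mu_j^2}$. The first six square-root factors together are $O((1+|z|)^{-3})$, and the others are bounded in modulus by their values at $z_0$. Laplace inversion with $z_0=0$, and then with $z_0=(1-\varepsilon)\mu^2$, proves (a).

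For (b), let $p^\circ$ be the density of $\sum_{j\ge2}\ip{G+M}{e_j}^2$. The same argument with $z_0=(\mu_1^2+\mu_2^2)/2$ shows that $p^\circ\in C^1(\R)$ and
\[
|(p^{\circ})^{(i)}(u)|\le Ce^{C\|M\|^2}e^{-\mu^2u/2-cu}.
\]
The density of $\ip{G+M}e^2$ is $e^{-\mu^2M_1^2/2}\Gamma_M$. Therefore
\[
\frac{p_M^{(i)}(y)}{\Gamma_M(y)}=e^{-\mu^2M_1^2/2}\int_0^y\frac{\Gamma_M(y-u)}{\Gamma_M(y)}\,(p^\circ)^{(i)}(u)\,du .
\]
The ratio under the integral is at most $\sqrt{y/(y-u)}\,e^{\mu^2u/2}$. So the range $u>y/2$ contributes at most $Ce^{C\|M\|^2}ye^{-cy/2}$, and on $u\le y/2$ the integrand is bounded by $Ce^{C\|M\|^2}e^{-cu}$. This gives the stated bound.

For fixed $u$ the ratio tends to $e^{\mu^2u/2}$, uniformly in $\theta$ and bounded $M$. Dominated convergence gives the limit, after an integration by parts when $i=1$.
\end{proof}

\section{Asymptotics of the density as $r\to1$}

For $0<\theta<\pi/2$ define
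\begin{equation}\label{kappa}
\kappa(\theta)=\frac{\mu\ell}{2\sin2\theta},\qquad\kappa_*=\min_\theta\kappa(\theta),\qquad\lambda=\mu\ip me,\qquad\Lambda(\theta)=\lambda\sqrt\kappa .
\end{equation}
The minimum exists and is positive, since $\kappa$ is continuous and $\kappa\ge c/\sin2\theta$. It does not depend on $\delta$. Where $\mu_1<\mu_2$, define
\begin{equation}\label{Adef}
A(\theta)=\frac{\kappa^{3/2}(\alpha(0)\alpha(1))^{1/4}}{2\pi\sqrt\ell\,\sin2\theta}\;J\,\Pi(m)\exp\Big\{\frac{\lambda^2}8+\frac{\mu^2\ell d^2}4\Big\},
\end{equation}
with $d$ from \eqref{ddef} and $J$ from \eqref{Jdef}.

The form $\cE$, the function $m$ and the number $\ell$ depend analytically on $\theta$. Where $\mu_1<\mu_2$, so do $\mu$ and, with a suitable choice of sign, $e$ \cite[Chapter VII]{kato}. The covariance of $G$ is continuous in trace norm, because the embedding $H_*^1\to\cH$ is Hilbert--Schmidt. On the set where $\mu_1<\mu_2$, therefore, $\kappa$ and $\Lambda$ are analytic, and $A$ is continuous and positive.

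\begin{theorem}\label{thm:tail}
Let $X$ solve \eqref{sde} with $C^1$ coefficients and invertible $\sigma$. Put $q=\sqrt{(1+r)/(1-r)}$, and let $r\uparrow1$.
\begin{enumerate}
\item[(a)] We have $\log P(\rho>r)\sim-\kappa_*q$.
\item[(b)] Suppose that $\mu_1<\mu_2$ at every minimiser of $\kappa$. Choose $\varepsilon_0>0$ so small that $\mu_1<\mu_2$ on $\Theta=\{\kappa\le\kappa_*+\varepsilon_0\}$. Then
\begin{equation}\label{main}
f(r)\sim q^{9/2}\int_\Theta A(\theta)\cosh\big(\Lambda(\theta)\sqrt q\big)\,e^{-\kappa(\theta)q}\,d\theta .
\end{equation}
\item[(c)] If $B=0$, or if $\sigma$ and $B$ are constant, then $\mu_1<\mu_2$ for every $\theta$, so \eqref{main} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We begin by rewriting the integrand of \eqref{pdf}. Since $X_1\sin\theta+X_2\cos\theta=U\sin2\theta+V\cos2\theta$, we have
\[
\frac{1+\beta_\theta}{1-\beta_\theta}=\sin^22\theta\,\frac{\|U+V\cot2\theta\|^2}{\|V\|^2}.
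\]
Put
\[
x=q^2,\qquad y=\frac{x\|V\|^2}{\sin^22\theta},\qquad M=m+LV+V\cot2\theta .
\]
By Lemma \ref{lem:split}(b), $H(x):=P(\beta_\theta>r)=P(\|G+M\|^2>y)$. Condition on $V$ and differentiate, which is allowed because $|p_M^{(i)}|\le C$. By Lemma \ref{lem:split}(a),
\begin{equation}\label{Hj}
H_j:=x^jH^{(j)}(x)=-J\,E_0\big[e^{\omega}y^jp_M^{(j-1)}(y)\big],\qquad j=1,2 .
\end{equation}
As $dx/dr=(1+x)^2/2$, the chain rule gives
\begin{equation}\label{chain}
-(r\,h_\theta(r))'=\frac{(x-1)(x+1)^3}{4x^2}H_2+\frac{(x+1)^2}2H_1 .
\end{equation}

(ii) We next prove a bound valid for all $\theta$. Fix $\varepsilon\in(0,1)$, and note that $\|M\|^2\le C(1+N^2)+3y/x$. Insert Lemma \ref{lem:large}(a) in \eqref{Hj}. For large $x$, the factor $y^je^{3C_\varepsilon y/x}$ is absorbed on lowering $1-\varepsilon$ to $(1-\varepsilon)^2$. Thus, with $w=(1-\varepsilon)\mu q/\sin2\theta$,
\[
|H_j|\le C_\varepsilon E_0\big[e^{C_\varepsilon N^2}e^{-(1-\varepsilon)^2\mu^2y/2}\big]=C_\varepsilon\Delta(w)\,E_we^{C_\varepsilon N^2}.
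\]
Here $w\ge c(1-\varepsilon)q$ and $w\ell/2=(1-\varepsilon)\kappa q$. Apply Lemma \ref{lem:small}(a),(c) and \eqref{chain}, and absorb the powers of $q$ and $w$ by adjusting $\varepsilon$. For each $\varepsilon\in(0,1)$ we obtain
\begin{equation}\label{crude}
|(r\,h_\theta(r))'|\le C_\varepsilon e^{-(1-\varepsilon)\kappa(\theta)q},\qquad q\ge q_0(\varepsilon),\quad0<\theta<\pi/2 .
\end{equation}

(iii) Now assume the hypothesis of (b), and let $\theta\in\Theta$. This set is compact in $(0,\pi/2)$, so $\|M-m\|\le CN$. Take $w=\mu q/\sin2\theta$. Then $\nu=\kappa q$ and $R=\mu^2y$. By Lemma \ref{lem:split}(c), the variable $\zeta=\ip{M-m}e$ has the form required in Lemma \ref{lem:small}(b). Formula \eqref{Hj} becomes
\begin{equation}\label{tilt}
H_j=J\Delta(w)\,E_w\Big[\Big(-\frac R2\Big)^j\sqrt{\frac2{\pi R}}\;\cosh(\lambda\sqrt\nu+\Xi)\;\Omega_j\Big],
\end{equation}
where
\[
\Xi=\lambda(\sqrt R-\sqrt\nu)+\mu\zeta\sqrt R,\qquad\Omega_j=\frac{e^\omega\,p_M^{(j-1)}(y)}{(-\mu^2/2)^{j-1}\,\Gamma_M(y)} .
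\]
To find the asymptotics of \eqref{tilt} uniformly on $\Theta$, it suffices to argue along sequences with $q\to\infty$ and $\theta$ convergent.

Under $P_w$, Lemma \ref{lem:small} gives $N\to0$ and $R/\nu\to1$ in probability. By Lemmas \ref{lem:split}(a) and \ref{lem:large}(b), $|\Omega_j|\le Ce^{CN^2}$, and $\Omega_j-\Pi(m)\to0$ in probability. Moreover
\[
\Xi=\tfrac12\lambda\xi+\mu\sqrt{\ell/2}\;\sqrt w\,\zeta+o_P(1).
\]
By Lemma \ref{lem:small}(b), $\Xi$ is asymptotically centred normal with variance $\lambda^2/4+\mu^2\ell d^2/2$.

For uniform integrability, note that $|\sqrt R-\sqrt\nu|\le|\xi|$. Also, for every $\varepsilon>0$,
\[
|\zeta|\sqrt R\le CwN\|V\|\le\varepsilon wN^2+C_\varepsilon w\|V\|^2 .
\]
By Lemma \ref{lem:small}(b),(c), each fixed positive moment of $e^{|\Xi|}$, of $|\Omega_j|$ and of $R/\nu$ is bounded for large $w$. The total power of $R$ in \eqref{tilt} is positive, and
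\[
\frac{\cosh(\lambda\sqrt\nu+\Xi)}{\cosh(\lambda\sqrt\nu)}=\cosh\Xi+\tanh(\lambda\sqrt\nu)\sinh\Xi .
\]
So we may pass to the limit, in which the $\sinh$ term has mean zero. This gives
\[
H_j\sim J\Delta(w)\Big(-\frac\nu2\Big)^j\sqrt{\frac2{\pi\nu}}\;\Pi(m)\,e^{\lambda^2/8+\mu^2\ell d^2/4}\cosh(\lambda\sqrt\nu).
\]
The term with $H_2$ dominates \eqref{chain}. By Lemma \ref{lem:small}(a) and \eqref{Adef}, uniformly on $\Theta$,
\begin{equation}\label{sharp}
-(r\,h_\theta(r))'\sim\tfrac14\sqrt{2\pi\kappa}\,\sin2\theta\;A\,q^6\cosh(\Lambda\sqrt q)\,e^{-\kappa q}.
\end{equation}

(iv) We now integrate. In \eqref{pdf} put $s=(u^2-1)/(u^2+1)$ and $u=q+v$. Then
\[
\frac{ds}{\sqrt{s^2-r^2}}=\frac{2u(1+q^2)}{(1+u^2)\sqrt{(u^2-q^2)(u^2q^2-1)}}\,dv .
\]
For $q\ge2$ this kernel is at most $Cq^{-3/2}v^{-1/2}$. For fixed $v$ it is asymptotic to $\sqrt2\,q^{-3/2}v^{-1/2}$. Use \eqref{sharp}, dominated convergence, and $\int_0^\infty v^{-1/2}e^{-\kappa v}dv=\sqrt{\pi/\kappa}$. Uniformly on $\Theta$,
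\[
-\int_r^1\frac{(s\,h_\theta(s))'}{\sqrt{s^2-r^2}}\,ds\sim\frac\pi2\sin2\theta\;A\,q^{9/2}\cosh(\Lambda\sqrt q)\,e^{-\kappa q}.
\]
So the contribution of $\Theta$ to \eqref{pdf} is asymptotic to the right side of \eqref{main}. By continuity of $\kappa$, it is at least $e^{-(\kappa_*+o(1))q}$.

Since $\kappa\ge c/\sin2\theta$, we have $\int e^{-\kappa}d\theta/\sin2\theta<\infty$. Hence \eqref{crude}, with $\varepsilon$ small, shows that the other directions contribute $O(e^{-(\kappa_*+\varepsilon_0/2)q})$. This proves (b).

(v) Integrating \eqref{crude} over all directions gives $f(r)\le C_\varepsilon e^{-(1-\varepsilon)\kappa_*q}$ for large $q$, with no gap condition. This is the upper bound in (a).

For the lower bound, let $\theta$ minimise $\kappa$. Whatever the value of $M$, symmetry of $\ip Ge$ gives
\[
P(\|G+M\|^2>y\mid V)\ge P(\ip Ge>\sqrt y\mid V)\ge c_\varepsilon e^{-(1+\varepsilon)^2\mu^2y/2}.
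\]
With $w=(1+\varepsilon)\mu q/\sin2\theta$, it follows that
\[
P(\rho>r)\ge P(\beta_\theta>r)\ge c_\varepsilon J\Delta(w)\,E_we^\omega .
\]
As $\omega\to0$ in $P_w$-probability, Lemma \ref{lem:small}(a) completes the proof of (a).

(vi) If $B=0$, the $\mu_j^2$ are the nonzero eigenvalues of a regular Neumann problem, and these are simple.

Suppose that $\sigma$ and $B$ are constant and $\mu_1=\mu_2$. Then some nonzero eigenfunction $g\in H_*^1$ has $\bar g=0$. For this $g$, equation \eqref{eig} says that $\ddot g$ is a constant multiple of $g$, and that
\[
(n\cdot\Sigma^{-1}n)\,\dot g(1)=(n\cdot\Sigma^{-1}Bn)\,g(1).
\]
The conditions $g(0)=\bar g=0$ force $g$ to be a multiple of $\sin2\pi jt$ for an integer $j\ge1$. Then $g(1)=0$ and $\dot g(1)\neq0$, a contradiction. This proves (c).
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Suppose that $\kappa$ has a unique minimiser $\theta_*$, at which $\mu_1<\mu_2$ and $\kappa''>0$. Put
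\[
\Lambda_*=\Lambda(\theta_*),\qquad K=A(\theta_*)\sqrt{\frac{2\pi}{\kappa''(\theta_*)}}\,\exp\Big\{\frac{\Lambda'(\theta_*)^2}{2\kappa''(\theta_*)}\Big\}.
\]
Then $f(r)\sim Kq^4\cosh(\Lambda_*\sqrt q)\,e^{-\kappa_*q}$. With $q_k=(4k/\kappa_*)^{1/3}$, as $k\to\infty$,
\[
E[\rho^k;\rho>0]\sim\frac{8K}{\kappa_*}\sqrt{\frac{2\pi k}3}\;e^{\Lambda_*^2/(24\kappa_*)}\cosh(\Lambda_*\sqrt{q_k})\,e^{-3\kappa_*q_k/2}.
\]
\item[(b)] Suppose that $\sigma$ and $B$ are constant and $\delta=0$. Then $f(r)\sim Kq^{9/2-1/(2j)}e^{-\kappa_*q}$ for some $K>0$, where $2j$ is the largest order of a zero of $\kappa-\kappa_*$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim in (a), apply Laplace's method to \eqref{main} with $\theta=\theta_*+v/\sqrt q$.

For the moments, change variable from $r$ to $q$, so that $dr=4q(1+q^2)^{-2}dq$. We have $r^k\le e^{-2k/q^2}$, with asymptotic equality when $q$ is of order $k^{1/3}$. The convex function $\kappa_*q+2k/q^2$ is least at $q_k$. At $q=q_k+v\sqrt{q_k}$ it equals $\frac32\kappa_*(q_k+v^2)+o(1)$, while $\sqrt q=\sqrt{q_k}+v/2+o(1)$. Laplace's method gives the equivalent
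\[
4Kq_k^{3/2}e^{-3\kappa_*q_k/2}\int_\R\cosh\big(\Lambda_*(\sqrt{q_k}+v/2)\big)e^{-3\kappa_*v^2/2}\,dv,
\]
which is the stated expression.

In (b) we have $m=0$, so $\Lambda=0$. By Theorem \ref{thm:tail}(c), $\kappa$ is analytic on $(0,\pi/2)$, and it tends to infinity at both ends. It therefore has finitely many minimisers, each of finite even order. Laplace's method applies to \eqref{main} at each of them.
\end{proof}

\begin{remark}
Theorem \ref{thm:tail}(a) remains true, with the same $\kappa_*$, if any bounded progressively measurable term is added to the drift in \eqref{sde}. The process then need not be Gaussian. Indeed, the Girsanov density that removes this term has finite moments of all positive and negative orders. By H\"older's inequality, for each $\varepsilon\in(0,1)$, each of the two tail probabilities is at most a constant times the $(1-\varepsilon)$th power of the other.
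\end{remark}

\begin{remark}
We do not claim \eqref{main} when $\mu_1=\mu_2$ at a minimiser. Brownian bridges have unbounded drift coefficients, so they are covered by Theorem \ref{thm:law} but not by Theorem \ref{thm:tail}.
\end{remark}

\section{Examples}

\subsection{Correlated Brownian motions with drift}

Let $B=0$, let $\delta$ be constant, and let $\Sigma$ have unit diagonal and off-diagonal entry $c\in(-1,1)$. Then
\[
\alpha^2=1-c\sin2\theta,\quad\gamma^2=\frac{1-c^2}{\alpha^2},\quad\mu_j=\frac{j\pi}\gamma,\quad e_j=\sqrt2\,(1-\cos j\pi t).
\]
Hence $d=0$ and
\[
\kappa(\theta)=\frac{\pi}{2\sqrt{1-c^2}}\Big(\frac1{\sin2\theta}-c\Big),\qquad\kappa_*=\frac\pi2\sqrt{\frac{1-c}{1+c}}.
\]
The unique minimiser is $\theta_*=\pi/4$, and $\kappa''(\theta_*)=2\pi/\sqrt{1-c^2}$.

Put $u=\gamma\,n\cdot\Sigma^{-1}\delta$. Then $m(t)=\gamma ut$, $\lambda=2\sqrt2\,u/\pi$ and $J=\exp\{\frac12(u^2-\delta\cdot\Sigma^{-1}\delta)\}$. The number $\mu\ip m{e_j}$ equals $\lambda/j^2$ for odd $j$ and $0$ for even $j$. From
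\[
\prod_{j\ge2}(1-j^{-2})=\frac12,\qquad\sum_{j=3,5,\dots}\frac1{j^2(j^2-1)}=\frac54-\frac{\pi^2}8
\]
we get $\Pi(m)=\sqrt2\exp(\lambda^2/8-u^2/2)$. So
\[
A(\theta)=\frac{\kappa^{3/2}}{\sqrt2\,\pi\sin2\theta}\exp\Big\{\frac{2u^2}{\pi^2}-\frac12\delta\cdot\Sigma^{-1}\delta\Big\}.
\]
Let $u_\pm=(\delta_2\pm\delta_1)/\sqrt{2(1\pm c)}$. At $\theta_*$ we have $u=u_+$ and $u'=u_-\sqrt{(1+c)/(1-c)}$. Corollary \ref{cor}(a) gives
\[
f(r)\sim Kq^4\cosh\Big(\frac{u_+}\pi\sqrt{8\kappa_*q}\Big)e^{-\kappa_*q},
\]
where
\[
K=\frac{\sqrt\pi\,(1-c)}{4\sqrt{1+c}}\exp\Big\{\frac{2u_+^2+(1+c)u_-^2}{\pi^2}-\frac{u_+^2+u_-^2}2\Big\}.
\]
If $\delta_1+\delta_2\ne0$, the drifts multiply the density near $1$ by an unbounded factor, however small they are. Equal and opposite drifts change only the constant.

For $c=0$ and $\delta=0$ we recover \eqref{pillai}, since $q=\sqrt{2/\epsilon}+O(\sqrt\epsilon)$ at $r=1-\epsilon$. In that case the even moments, tabulated in \cite{erz} up to order 16, satisfy
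\[
E\rho^k\sim8\sqrt{2k/3}\;\exp\{-\tfrac32(\pi^2k)^{1/3}\}.
\]

\subsection{Ornstein--Uhlenbeck processes}

Let $\sigma=I$ and $\delta=0$, and let $B$ be any constant matrix. Put $k_1=-n\cdot Bn$ and $k_2=|Bn|^2$. For independent processes with mean reversion rates $r_1,r_2$, these are $k_j=r_1^j\cos^2\theta+r_2^j\sin^2\theta$. We have $\alpha=\gamma=\ell=1$ and $m=0$, and the functional in the proof of Lemma \ref{lem:split} is
\[
F(Z)=-\tfrac12\Big(\tr B+k_1Z(1)^2+k_2\int_0^1Z^2dt\Big).
\]
For $z<0$ let $\eta^2=k_2-z$, and write $\|Z\|^2=\int Z^2dt-\bar Z^2$. The Cameron--Martin formula, followed by a Gaussian integration in $\bar Z$, gives
\[
J\,Ee^{z\|G\|^2/2}=e^{-\tr B/2}\Big(\cosh\eta+k_1\frac{\sinh\eta}\eta\Big)^{-1/2}(1+z\bar g)^{-1/2}.
\]
Here $g$ solves $-\ddot g+\eta^2g=1$ with $g(0)=0=\dot g(1)+k_1g(1)$. Solving for $g$ shows that the right side is $e^{-\tr B/2}\cD_\theta(z)^{-1/2}$, where
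\[
\cD_\theta(z)=\frac{k_2}{\eta^2}\Big(\cosh\eta+k_1\frac{\sinh\eta}\eta\Big)-\frac z{\eta^2}\Big(\frac{\sinh\eta}\eta+2k_1\frac{\cosh\eta-1}{\eta^2}\Big).
\]
This function is entire in $z$, so it equals $\cD_\theta(0)\prod_j(1-z/\mu_j^2)$. Thus $\mu^2$ is its smallest zero, and
\[
\kappa(\theta)=\frac{\mu}{2\sin2\theta},\qquad A(\theta)=\frac{\kappa^{3/2}\exp\{\frac14\mu^2d^2-\frac12\tr B\}}{2\pi\mu\sin2\theta\,\sqrt{-\cD_\theta'(\mu^2)}} .
\]
With these values, \eqref{main} and Corollary \ref{cor}(b) hold for every $B$.

In the case $B=-r_0I$ studied in \cite{erz}, the function $\cD=\cD_\theta$ does not depend on $\theta$, and $d=0$. Then $\theta_*=\pi/4$ and $\kappa''(\theta_*)=2\mu$, so
\[
f(r)\sim\frac{e^{r_0}}{4\sqrt{-2\pi\cD'(\mu^2)}}\;q^4e^{-\mu q/2}.
\]

\begin{thebibliography}{99}

\bibitem{dev} S.~Douissi, K.~Es-Sebaiy, and F.~Viens. Asymptotics of Yule's nonsense correlation for Ornstein--Uhlenbeck paths: a Wiener chaos approach. \emph{Electronic Journal of Statistics}, 16(1):3176--3211, 2022.

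\bibitem{ehv} P.~A. Ernst, D.~Huang, and F.~G. Viens. Yule's ``nonsense correlation'' for Gaussian random walks. \emph{Stochastic Processes and their Applications}, 162:423--455, 2023.

\bibitem{erz} P.~A. Ernst, L.~C.~G. Rogers, and Q.~Zhou. Yule's ``nonsense correlation'' solved: Part II. arXiv:1909.02546. Published as: Yule's ``nonsense correlation'': moments and density. \emph{Bernoulli}, 2025.

\bibitem{esw} P.~A. Ernst, L.~A. Shepp, and A.~J. Wyner. Yule's ``nonsense correlation'' solved! \emph{The Annals of Statistics}, 45(4):1789--1809, 2017.

\bibitem{geary} R.~C. Geary. Extension of a theorem by Harald Cram\'er on the frequency distribution of the quotient of two variables. \emph{Journal of the Royal Statistical Society}, 107:56--57, 1944.

\bibitem{ks} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.

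\bibitem{linde} W.~Linde. Gaussian measure of large balls in $l_p$. \emph{The Annals of Probability}, 19(3):1264--1279, 1991.

\bibitem{nn} A.~I. Nazarov and Ya.~Yu. Nikitin. Exact $L_2$-small ball behavior of integrated Gaussian processes and spectral asymptotics of boundary value problems. \emph{Probability Theory and Related Fields}, 129:469--494, 2004.

\bibitem{phil} P.~C.~B. Phillips. Understanding spurious regressions in econometrics. \emph{Journal of Econometrics}, 33(3):311--340, 1986.

\bibitem{pillai} U.~Pillai. Exact laws of Yule's nonsense correlation for two and three random walks. arXiv:2612.27038, 2026.

\bibitem{rs} L.~C.~G. Rogers and Z.~Shi. Quadratic functionals of Brownian motion, optimal control, and the ``Colditz'' example. \emph{Stochastics}, 41(4):201--218, 1992.

\bibitem{yule} G.~U. Yule. Why do we sometimes get nonsense-correlations between time-series? \emph{Journal of the Royal Statistical Society}, 89(1):1--63, 1926.

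\bibitem{zol} V.~M. Zolotarev. Concerning a certain probability problem. \emph{Theory of Probability and its Applications}, 6(2):201--204, 1961.

\end{thebibliography}
\end{document}
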